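# The limit law of the Gradient Scan Gibbs Sampler: a square-root law and a collapse onto eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gradient Scan Gibbs Sampler resamples an $N$-dimensional Gaussian along $k$ conjugate directions generated by a perturbed gradient. This paper shows that it does not preserve its target, and identifies the law that it does sample. With a Gaussian perturbation, and under a spectral regularity condition, the limit law is asymptotically Gaussian. Its variances are those of the target multiplied by factors of order $\sqrt{k/N}$, which are computed from a convex problem in $k$ variables. Without perturbation and with one direction, the sampler acts as a power method: it collapses almost surely onto a leading eigenvector of the precision matrix, at explicit exponential rates. The bias is also shown to persist in unsupervised super-resolution.

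## I. Introduction

### A. Context and problem statement

Bayesian inverse problems often require samples from $\mathcal N(m,Q^{-1})$ in a dimension $N$ so large that only products by $Q$ are affordable. Let $J(x)=\frac12(x-m)^\top Q(x-m)$ be the potential and $g=Q(x-m)$ its gradient.

The Gradient Scan Gibbs Sampler (GSGS) of Féron, Orieux and Giovannelli [1] draws a perturbation $\varepsilon$, completes $d_1=g+\varepsilon$ into $k=N_D$ mutually $Q$-conjugate directions, and moves to
$$x'=x-\sum_{n=1}^k\alpha_nd_n,\qquad \alpha_n\sim\mathcal N\Big(\frac{d_n^\top g}{d_n^\top Qd_n},\ \frac1{d_n^\top Qd_n}\Big)\ \text{independently}.\tag{1}$$
Thus $x'$ has density proportional to $e^{-J}$ on $x+\operatorname{span}(d_1,\dots,d_k)$.

Proposition 2 of [1] asserts that the target is invariant. Its proof integrates out the component of $x$ along the directions as if these were fixed. They depend on $x$, however, and the conclusion fails. Update (1) is nevertheless a natural Markov chain: it is the restarted conjugate gradient method with every line minimization replaced by a heat bath. We ask what this chain samples.

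### B. Existing approaches

The closest earlier works fall into two groups.

1. Ceriotti, Bussi and Parrinello [2] use heat-bath moves along conjugate directions, and prove invariance provided that the directions are independent of the state. State-dependent lines call for a correction, as in adaptive direction sampling [3]. Other conjugate gradient samplers are studied in [4], [5] and reviewed in [6]. The danger is therefore known, but these works do not describe the uncorrected chain.

2. Without randomness, (1) is the iteration studied by Akaike [7] and Forsythe [8]. For $k=1$ its error ends up alternating in the plane of the two extreme eigenvectors. Colbrook, Stepaniants and Townsend [9] report that Forsythe's two-cycle conjecture holds for $k\le3$ and fails for $k\ge4$. These results concern the direction of a vanishing error, whereas (1) keeps fluctuating.

To our knowledge, the limit law of (1) has not been determined before, with or without perturbation.

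### C. Contribution

- **A square-root law.** With a Gaussian perturbation, we give a Gaussian approximation of the limit law and a non-asymptotic error bound (Proposition 2). For the perturbation $\mathcal N(0,Q)$ recommended in [1] and $k=1$, its covariance is $I/\sqrt{\operatorname{tr}Q^2}$, which is isotropic whatever the shape of the target.
- **An arcsine profile.** For the same perturbation and large $k$, the variance at eigenvalue $\lambda$ is multiplied by $\sqrt{k\rho_{\rm arc}(\lambda)/(N\rho(\lambda))}$. Here $\rho$ is the spectral density and $\rho_{\rm arc}$ is the arcsine density (Proposition 3).
- **A stochastic counterpart of Akaike's theorem.** For $\varepsilon=0$ and $k=1$, only the largest eigenvalue survives. For larger $k$, under a condition on the spectrum, the $k$ survivors form a Fekete set (Proposition 4).

Two methods are borrowed from other fields. The entropy argument of Appendix A is in the spirit of data-rate bounds in control [10]. Appendix C uses the invasion rates of stochastic population theory [11].

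### D. Outline

Section II treats a fixed Gaussian target, and Section III returns to the hierarchical example of [1]. Section IV concludes. The longer proofs are in the appendix.

## II. Limit law of the sampler

### A. Preliminary results

By conjugacy, (1) gives
$$2J(x')=2J(x)-X+\chi^2_k,\qquad X=\sum_{n=1}^k\frac{(d_n^\top g)^2}{d_n^\top Qd_n}\le 2J(x),\tag{2}$$
where the chi-square variable is independent of $x$ and of the directions. Keeping only the first term of $X$, we have for every real $t$
$$X\ge 2t\,d_1^\top g-t^2d_1^\top Qd_1.\tag{3}$$

**Proposition 1.** *Let $\varepsilon$ be centered, independent of $x$, with covariance $C$. Whatever the rule for $d_2,\dots,d_k$, the target can be invariant only if*
$$k\ge\frac{(\operatorname{tr}Q)^2}{\operatorname{tr}Q^2+\operatorname{tr}QC}.$$

*Proof.* Invariance and (2) give $\mathbb EX=k$. Under the target, (3) gives $\mathbb EX\ge2t\operatorname{tr}Q-t^2(\operatorname{tr}Q^2+\operatorname{tr}QC)$. Maximize over $t$. ∎

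In the rest of this section the directions are those of the conjugate gradient recursion started at $d_1$. They span the same space as $d_1,Qd_1,\dots,Q^{k-1}d_1$.

### B. The sampler with perturbation

Let $\varepsilon\sim\mathcal N(0,C)$, where $C$ is positive definite and commutes with $Q$. This covers both choices discussed in [1], namely $C=I$ and $C=Q$. Assume that $N\ge2$ and that $Q$ has at least $k$ distinct eigenvalues. Choose an orthonormal basis with
$$Qu_i=\lambda_iu_i,\qquad Cu_i=\omega_i\lambda_iu_i .$$

Products and functions of vectors are taken componentwise. We equip $\mathbb R^N$ with the inner product $\langle f,f'\rangle=\sum_i\omega_if_if'_i$ and its norm $\|\cdot\|$. The Euclidean norm is written $|\cdot|$.

Let $\mathcal V=\operatorname{span}(\lambda,\lambda^2,\dots,\lambda^k)$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Put $K=\sum_j\varphi_j^2$, where $(\varphi_j)$ is any orthonormal basis of $\mathcal V$. Then $K>0$ and $\langle K,1\rangle=k$.

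**Definition 1.** Let $v$ be the minimizer of
$$\tfrac12\|f\|^2-\langle K,\log f\rangle\quad\text{over }\{f\in\mathcal V:\ f>0\},$$
and set
$$s=\frac12\Big(v+\frac Kv\Big),\qquad \Sigma=\sum_i\frac{\omega_is_i}{\lambda_i}\,u_iu_i^\top .$$

The cone contains $\lambda$. The objective is strictly convex and tends to $+\infty$ at the boundary and at infinity, so $v$ is well defined. The first-order condition $\Pi(K/v)=v$ gives
$$\Pi s=v,\qquad\|v\|^2=k.\tag{4}$$

Put $h=\sqrt{k/N}$, and let $B\ge1$ be any number such that, for all $i$:

- **H-1** $\ B^{-1}\le\omega_i\le B$;
- **H-2** $\ K_i\le Bh^2$;
- **H-3** $\ B^{-1}h\le v_i\le Bh$.

Such a number always exists. Section II-C gives cases where it does not depend on $N$. Let $W$ be the quadratic Wasserstein distance for the norm $(x^\top Qx)^{1/2}$.

**Proposition 2.** *The chain has a unique invariant law $\pi$, and converges to it in total variation from every starting point. For a universal constant $c$,*
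$$W^2\big(\pi,\mathcal N(m,\Sigma)\big)\le cB^c\,(k/N)^{1/8}\log N\cdot\operatorname{tr}(Q\Sigma).$$
*Moreover, $\operatorname{tr}(Q\Sigma)$ is within a factor $cB^c$ of $\sqrt{kN}$.*

*Proof.* See Appendix A. ∎

The trace $\operatorname{tr}(Q\Sigma)$ is the mean of $2J$ under $\mathcal N(m,\Sigma)$, so this is a relative error bound. Under the target, the mean of $2J$ is $N$.

### C. Choice of the perturbation and of $k$

The perturbation determines the limit law. Replacing $C$ by $\sigma^2C$ multiplies $\Sigma$ by $\sigma$. For $k=1$ we have $v=s=\sqrt K=\lambda/\|\lambda\|$, and hence
$$\Sigma=\frac{Q^{-1}C}{\sqrt{\operatorname{tr}QC}}.$$
In this case $B$ depends only on upper and lower bounds for the two spectra. The choice $C=I$ gives the correct shape at the wrong temperature, and $C=Q$ gives an isotropic covariance. This offers an explanation for the sensitivity to the perturbation, which [1] leaves as an open problem.

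A second explicit formula appears for large $k$.

**Proposition 3.** *Let $C=Q$. Suppose that the eigenvalues lie in $[a,b]$ with $0<a<b$. Suppose also that their empirical distribution converges weakly, as $N\to\infty$, to a density $\rho$ bounded below by a positive constant on $[a,b]$.*

1. *For fixed $k$ and large $N$, H-1 to H-3 hold with $B$ independent of $N$. There is a continuous function $s^{(k)}$ such that $\max_i|s_i/h-s^{(k)}(\lambda_i)|\to0$.*
2. *As $k\to\infty$,*
$$s^{(k)}\to\sqrt{\rho_{\rm arc}/\rho}\ \text{ in }L^1(\rho),\qquad \rho_{\rm arc}(\lambda)=\frac1{\pi\sqrt{(\lambda-a)(b-\lambda)}}.$$

*In particular,*
$$\lim_{k\to\infty}\lim_{N\to\infty}\frac{\mathbb E_\pi[2J]}{\sqrt{kN}}=\int_a^b\sqrt{\rho\,\rho_{\rm arc}}\ d\lambda .$$

*Proof.* See Appendix B. ∎

### D. The sampler without perturbation

Let $\varepsilon=0$. In this subsection $\lambda_1>\dots>\lambda_n$ are the distinct eigenvalues on whose eigenspaces $x^{(0)}-m$ has a nonzero projection, and $u_i$ are the normalized projections. The chain stays in $m+\operatorname{span}(u_i)$. We assume $n>k$.

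For a set $S$ of $k$ indices, let $\ell_0^S$ and $(\ell_i^S)_{i\in S}$ be the Lagrange polynomials of the nodes $0$ and $(\lambda_i)_{i\in S}$. Define
$$\Phi_S(\lambda)=\ell_0^S(\lambda)^2+\Big(\sum_{i\in S}|\ell_i^S(\lambda)|\Big)^2,\qquad V(S)=\prod_{i\in S}\lambda_i\prod_{i<j\text{ in }S}(\lambda_i-\lambda_j).$$

**Definition 2.** A $k$-element subset $S$ of an index set $I$ is *dominant in $I$* if $\Phi_S(\lambda_j)<1$ for every $j\in I\setminus S$.

**Proposition 4.** *Suppose that the following condition holds.*

- **H-4** *Every index set with more than $k$ elements has a dominant subset.*

*Let $F$ be dominant in $\{1,\dots,n\}$. Then $F$ is the unique maximizer of $V$, and $x^{(t)}$ converges in law to*
$$\mathcal N\Big(m,\ \sum_{i\in F}\lambda_i^{-1}u_iu_i^\top\Big).$$
*Almost surely, for every $j\notin F$,*
$$\frac1t\log|u_j^\top(x^{(t)}-m)|\longrightarrow\frac12\log\Phi_F(\lambda_j)<0.$$
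*Condition H-4 holds, with $F=\{1,\dots,k\}$, for every spectrum when $k=1$, and for every $k$ when all ratios $\lambda_{i+1}/\lambda_i$ are at most $1/4$.*

*Proof.* See Appendix C. ∎

For $k=1$, the sampler therefore ends up on the line of smallest variance. The $j$-th component decays with exponent
$$\tfrac12\log\big[(1-\lambda_j/\lambda_1)^2+(\lambda_j/\lambda_1)^2\big].$$
A preference for large eigenvalues was suggested in [1] to explain an experiment without perturbation. For $k=1$, Proposition 4 shows that this preference ends in complete collapse.

## III. Unsupervised super-resolution

### A. Problem statement

The model of [1] involves $R_1(x)=\frac12|y-Ax|^2$ and $R_2(x)=\frac12|Dx|^2$. Its conditional precision is $Q=\gamma_1A^\top A+\gamma_2D^\top D$, which we assume invertible. For all hyperparameters,
$$\frac{\operatorname{tr}Q}{\|Q\|_{\rm op}}\ge N_e:=\min\Big(\frac{\operatorname{tr}A^\top A}{\|A\|_{\rm op}^2},\ \frac{\operatorname{tr}D^\top D}{\|D\|_{\rm op}^2}\Big).$$

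If the joint posterior were invariant, (1) would preserve almost every conditional Gaussian. With $C=Q$, Proposition 1 would then force $k\ge N_e/2$.

For a convolution with $\ell$ taps, the squared operator norm is at most $\ell$ times the squared norm of a row. The example of [1] has $N=65536$, a Laplacian of at most nine taps, a blur of 25 taps, and $81920$ observations that use each blurred pixel at most five times. Hence $N_e\ge81920/125$, and invariance would require $k>327$. The largest value used there is $150$.

### B. Gibbs sampler

The bias remains large when the hyperparameters are sampled. With Gamma priors, each iteration first draws
$$\gamma_l=\frac{\Gamma_l}{\beta_l+R_l(x)},\qquad l=1,2,$$
where the $\Gamma_l$ are independent Gamma variables of shape $a_l$ and unit scale. It then applies (1) with $\varepsilon\sim\mathcal N(0,Q)$.

**Proposition 5.** *Let $\beta_l>0$, $3\le N/4\le a_l\le N$ and $k\le N_e$. For any starting point and any rule for $d_2,\dots,d_k$,*
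$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\frac{|g^{(t)}|^2}{\operatorname{tr}Q_t}\le c\sqrt{k/N_e},$$
*where $c$ is universal. Under the posterior this expectation equals $1$.*

*Proof.* See Appendix D. ∎

These statements concern the long-run behavior of the algorithm as written. The perturbed runs with $k=10$ and $k=150$ reported in [1] resemble those of an exact sampler. We have not examined their implementation and do not explain that agreement.

## IV. Conclusion

Choosing the directions from the current gradient cools the chain. For a regular spectrum, the mean potential falls from order $N$ to order $\sqrt{kN}$, and the perturbation determines the shape of the covariance. Without perturbation, the one-direction sampler converges to a law carried by a single line.

Two questions remain open. The first is the unperturbed limit for $k\ge2$ when H-4 fails, as it does for $k=2$ and the spectrum $\{3,4,5\}$. The second is the full limit law of the hierarchical chain, for which we have only proved that the bias is large.

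## Appendix

### A. Proof of Proposition 2

The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are at most $cB^c$, with $c$ universal. By H-1 to H-3, $s_i\asymp h$, so $\operatorname{tr}(Q\Sigma)\asymp Nh=k/h=\sqrt{kN}$.

Put $z_i=u_i^\top g/\sqrt{\omega_i\lambda_i}$, so that $2J=\|z\|^2$. The law $\mathcal N(m,\Sigma)$ becomes $\mathcal N(0,\operatorname{diag}s)$. One step of the chain is
$$z'=z-qw,\qquad w=z+\xi,\qquad \xi\sim\mathcal N(0,I_N),$$
where $q\in\mathcal V$ has conditional density proportional to $\exp(-\frac12\|z-qw\|^2)$. Equivalently,
$$q=\mu+G^{-1/2}r,\qquad Gf=\Pi(w^2f),\qquad \mu=G^{-1}\Pi(zw),$$
with $r$ an independent standard Gaussian vector of $\mathcal V$. Note that $\mathbb Er_i^2=K_i$ and $X=\langle\mu,G\mu\rangle$.

The aim is to compare $q$ with $\tilde q=v+r$, which does not depend on the state.

**Step 1: ergodicity and moments.** For $f\in\mathcal V$, expanding the square gives
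$$\mathbb E[\langle\mu-f,G(\mu-f)\rangle\mid z]=\mathbb E[X\mid z]-\langle2f-f^2,z^2\rangle+\|f\|^2.\tag{5}$$
Taking $f=v/B\le1$ yields $\mathbb E[X\mid z]\ge a\|z\|^2-k$, with $a=h/B^2$. By (2) and the inequality $(\|z\|^2-X)^2\le\|z\|^2(\|z\|^2-X)$,
$$\mathbb E[\|z'\|^2\mid z]\le(1-a)\|z\|^2+2k,$$
$$\mathbb E[\|z'\|^4\mid z]\le(1-a)\|z\|^4+3k\|z\|^2+k(k+2).$$
The kernel is Feller by dominated convergence, so an invariant law exists.

Given $z$, the pair $(\xi,q)$ has an almost everywhere positive density. For almost every $q$, the map $\xi\mapsto z'$ is an affine bijection. Every transition law is therefore equivalent to Lebesgue measure. By Doob's theorem [12], a chain with mutually equivalent transition laws and an invariant probability converges to that probability in total variation from every point.

From now on the chain is stationary. The drift inequalities and (2) give
$$\mathbb E\|z\|^2\lesssim k/h,\qquad\mathbb E\|z\|^4\lesssim(k/h)^2,\qquad\mathbb EX=k.$$
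Put $\bar v=2v-v^2$. Then (5) with $f=v$ reads
$$0\le\mathbb E\langle\mu-v,G(\mu-v)\rangle=2k-\mathbb E\langle\bar v,z^2\rangle.\tag{6}$$

The moment bound already gives $W^2\lesssim k/h$. We may thus assume that $h^{1/4}\log N\le(c_0B^{c_0})^{-1}$ for a large universal $c_0$. In particular $v_i\le1/2$.

**Step 2: the matrix $G$.** Write $G=\sum_iw_i^2G_i$, where $\langle f,G_if\rangle=\omega_if_i^2$. The $G_i$ are positive semidefinite of rank one, sum to the identity, and have trace $\omega_iK_i\le\delta:=B^2h^2$.

Split $w_i^2-1$ into $z_i^2$ and the term $2z_i\xi_i+\xi_i^2-1$. Given $z$, the latter terms are independent and centered. Bounding the trace norm of their sum by $\sqrt k$ times its Hilbert–Schmidt norm gives
$$\mathbb E\operatorname{tr}|G-I|\lesssim h^2\,\frac kh+\sqrt k\,\big(h^4(k/h+N)\big)^{1/2}\lesssim kh.\tag{7}$$

For independent symmetric matrices $Y_i$ and $\vartheta>0$, Theorem 3.6 of [13] states that
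$$\mathbb P\Big(\lambda_{\min}\Big(\sum_i Y_i\Big)\le t\Big)\le e^{\vartheta t}\operatorname{tr}\exp\sum_i\log\mathbb Ee^{-\vartheta Y_i}.$$
Put $\nu=1/(2\delta)$. For $0\le\tau\le\delta$,
$$\mathbb E[e^{-\vartheta\tau w_i^2}\mid z]\le(1+2\vartheta\tau)^{-1/2}\le(1+2\vartheta\delta)^{-\nu\tau}.$$
Choosing $1+2\vartheta\delta=1/t$ gives $\mathbb P(\lambda_{\min}(G)\le t\mid z)\le k(3t)^\nu$ for $0<t<1$.

Let $\mathcal B=\{\lambda_{\min}(G)<1/6\}$. Integrating this tail, and using the smallness of $h$, we get
$$\mathbb E[\lambda_{\min}(G)^{-1}\mathbf 1_{\mathcal B}\mid z]\le12k\,2^{-\nu}\le h^2.$$
Since $\|\mu\|^2\le\|z\|^2/\lambda_{\min}(G)$, the event $\mathcal B$ contributes $O(kh)$ to
$$\mathbb E\|q-\tilde q\|^2=\mathbb E\|\mu-v\|^2+\mathbb E\operatorname{tr}(G^{-1/2}-I)^2.$$
Outside $\mathcal B$ we use (6), (7) and the inequality $(t^{-1/2}-1)^2\le6|t-1|$ for $t\ge1/6$. This gives
$$\mathbb E\|q-\tilde q\|^2\le6\big(2k-\mathbb E\langle\bar v,z^2\rangle\big)+O(kh).\tag{8}$$
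In particular $\mathbb E\|q\|^2\lesssim k$. Finally, $t^{-1/2}\ge1-(t-1)/2$ and (7) give
$$\mathbb E\langle q,r\rangle=\mathbb E\operatorname{tr}G^{-1/2}\ge k-O(kh).\tag{9}$$

**Step 3: a lower bound on the variances.** By (8), we need a sharp lower bound on $\mathbb E\langle v,z^2\rangle$. The recursion
$$z_{t+1}=(1-q_t)z_t-q_t\xi_t$$
would be conditionally Gaussian if the $q_t$ were independent of the $\xi_t$. We control their dependence by relative entropy.

Let $\mathbb P_0$ be the law under which $z_0$ and the $\xi_t$ are unchanged, while the $q_t$ are independent standard Gaussian vectors of $\mathcal V$, independent of everything else. By the chain rule, the true law of the first $T$ steps has relative entropy $T\mathcal H$ with respect to $\mathbb P_0$, where
$$\mathcal H=\tfrac12\mathbb E\big(\|q\|^2-k+\log\det G\big)\lesssim k.$$

Set $\beta_i=\omega_iv_i/\sqrt h\asymp\sqrt h$. Starting from $\tau_0=0$, define componentwise
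$$\sigma_{t+1}=(1-q_t)^2\tau_t+q_t^2,\qquad\tau_t=\frac{\sigma_t}{1+\beta\sigma_t},\qquad L_t=\log(1+\beta\sigma_t).$$
These are the variances of a Kalman filter. They satisfy $\tau_t\le1/\beta$ and $\tau_t\le L_t/\beta$.

Multiplying a scalar Gaussian density of variance $\sigma$ by $e^{-\beta z^2/2}$ gives a Gaussian density of variance $\sigma/(1+\beta\sigma)$, times a constant at most $(1+\beta\sigma)^{-1/2}$. Apply this successively under $\mathbb P_0$, conditionally on $z_0$ and the $q_t$. The result is
$$\mathbb E_0\exp\Big(\frac12\sum_{t=1}^T\sum_i(L_{t,i}-\beta_iz_{t,i}^2)\Big)\le1.$$
Put $\bar L_i=T^{-1}\sum_{t=1}^T\mathbb EL_{t,i}\ge0$. The entropy inequality $\mathbb EZ\le T\mathcal H+\log\mathbb E_0e^Z$ now gives
$$\sum_i\bar L_i\le h^{-1/2}\,\mathbb E\langle v,z^2\rangle+O(k).\tag{10}$$

To bound $\bar L_i$ from below, we use a scalar inequality. For real $q,b$ and $\tau>0$, with $Y=q(b-1)$,
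$$\log\big((1-q)^2+q^2/\tau\big)\ge2Y-b^2\tau-4(1+\tau)Y^2.\tag{11}$$
Indeed, Cauchy–Schwarz gives $((1-q)^2+q^2/\tau)(1+b^2\tau)\ge(1+Y)^2$. If $|Y|\le1/2$, we conclude with $\log(1+Y)\ge Y-Y^2$. If $|Y|>1/2$, the right side of (11) is at most $-\tau$. The left side is at least $-\tau$, by the same Cauchy–Schwarz inequality with $b=1$.

Fix a coordinate $i$ and omit its index. For $t\ge1$, apply (11) to $q_t$, $\tau_t$ and $b_t=\tilde q_t/s$. We use three facts.

- The left side equals $\log\sigma_{t+1}-\log\sigma_t+L_t$.
- The variable $b_t$ is independent of $\tau_t$, and $\mathbb Eb_t^2=(v^2+K)/s^2=2v/s\le4$.
- Given $(z_t,\xi_t)$, both $q_t$ and $b_t$ are Gaussian, and the law of $b_t$ is fixed. Hence $\mathbb EY^2\le3\,\mathbb Eq^2\,\mathbb E(b-1)^2\lesssim\mathbb Eq^2$.

The telescoped term $\mathbb E\log\sigma_{T+1}-\mathbb E\log\sigma_1$ is bounded above uniformly in $T$. Indeed $\sigma_{T+1}\le(1-q_T)^2/\beta+q_T^2$, while $\sigma_1=q_0^2$ and $q_0$ is conditionally Gaussian with variance at least $K_i/\operatorname{tr}G$. Averaging over $t=1,\dots,T$ therefore gives
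$$\frac2{s_i}\,\mathbb E\,q_i(\tilde q_i-s_i)\le\Big(1+\frac{2v_i}{s_i\beta_i}\Big)\bar L_i+O(h^{-1/2})\,\mathbb Eq_i^2+o_T(1).$$

Multiply by $\omega_is_i/2$ and sum over $i$. Since $q\in\mathcal V$ and $\Pi s=v$, the left side becomes $\mathbb E\langle q,r\rangle$. The coefficient of $\bar L_i$ becomes $\sqrt h+O(h)$. Using (10) and letting $T\to\infty$,
$$\mathbb E\langle q,r\rangle\le\mathbb E\langle v,z^2\rangle+O(k\sqrt h).$$
Together with (8), (9) and $\mathbb E\langle v^2,z^2\rangle\lesssim kh$, this proves
$$\mathbb E\|q-\tilde q\|^2\lesssim k\sqrt h.\tag{12}$$

**Step 4: coupling.** Extend the stationary process to all integer times. Let $\tilde z$ be the stationary solution of
$$\tilde z_{t+1}=(1-v)\tilde z_t-\tilde q_t\xi_t.$$
Given the $r_t$, the coordinates of $\tilde z_0$ are independent centered Gaussians with variances
$$S_i=\sum_{j\ge0}(1-v_i)^{2j}\,\tilde q_{-1-j,i}^{\,2}.$$
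We have $\mathbb ES_i=s_i/(1-v_i/2)$ and $\operatorname{Var}S_i\lesssim h^3$. The vector $\hat z=\tilde z\sqrt{s/S}$ has law $\mathcal N(0,\operatorname{diag}s)$, and
$$\mathbb E\|\tilde z-\hat z\|^2\le\sum_i\omega_i\,\frac{\mathbb E(S_i-s_i)^2}{s_i}\lesssim Nh^2=k.\tag{13}$$
Minkowski's inequality gives $\|\tilde z_i^2\|_{L^p}\lesssim p^2h$. Taking $p=2+\log N$, we get $\|\max_i\tilde z_i^2\|_{L^2}\lesssim h\log^2N$.

Write $z'=(1-\tilde q)z-\tilde q\xi-(q-\tilde q)w$, and recall that $\mathbb E\|\tilde q\|^2=2k$. Stationarity of $\|\tilde z\|^2$ and of $\langle z,\tilde z\rangle$ gives
$$\mathbb E\langle\bar v,\tilde z^2\rangle=2k,\qquad\mathbb E\langle\bar v,z\tilde z\rangle=2k-\mathbb E\langle q-\tilde q,\Pi(w\tilde z')\rangle.$$
By (6), $\mathbb E\langle\bar v,z^2\rangle\le2k$. Hence
$$\mathbb E\langle\bar v,(z-\tilde z)^2\rangle\le2\,\mathbb E\langle q-\tilde q,\Pi(w\tilde z')\rangle.\tag{14}$$

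Now $w\tilde z'=z\tilde z'+(1-v)\tilde z\xi-\tilde q\xi^2$, and the three terms satisfy
$$\mathbb E\|z\tilde z'\|^2\le\mathbb E\big[\|z\|^2\max_i(\tilde z_i')^2\big]\lesssim k\log^2N,$$
$$\mathbb E\|\Pi((1-v)\tilde z\xi)\|^2\le\sum_i\omega_i^2K_i\,\mathbb E\tilde z_i^2\lesssim kh,\qquad\mathbb E\|\tilde q\xi^2\|^2=6k.$$
By (12) and Cauchy–Schwarz, the right side of (14) is $O(kh^{1/4}\log N)$. Since $\bar v_i\gtrsim h$,
$$\mathbb E\|z-\tilde z\|^2\lesssim (k/h)\,h^{1/4}\log N.$$
Combining this with (13) proves the proposition. ∎

### B. Proof of Proposition 3

Let $\rho_N$ be the empirical spectral law. Identify $\mathcal V$ with the polynomials of degree at most $k$ that vanish at $0$.

**Fixed $k$.** The Gram matrices of the monomials converge. Hence $K/h^2$ converges uniformly on $[a,b]$ to the positive polynomial
$$\kappa_k(\lambda)=\frac{\lambda^2}k\sum_{j<k}p_j(\lambda)^2,$$
where the $p_j$ are orthonormal for the weight $\lambda^2\rho$.

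The polynomials $v/h$ have norm $1$ in $L^2(\rho_N)$, so their coefficients are bounded. Let $v^{(k)}$ be a subsequential limit. It is nonnegative on $[a,b]$.

Test $\Pi(K/v)=v$ against $\lambda$ and pass to the limit. For every $\epsilon>0$ this gives $\int\lambda\kappa_k\rho/(v^{(k)}+\epsilon)\le b$. As $\rho$ is bounded below, $1/v^{(k)}$ is integrable on $[a,b]$. The polynomial $v^{(k)}$ therefore has no zero there, endpoints included.

The first-order condition now passes to the limit. It identifies $v^{(k)}$ as the unique minimizer of $\int(f^2/2-\kappa_k\log f)\rho$ over the $f\in\mathcal V$ that are positive on $[a,b]$. So the whole sequence converges, and part 1 follows with $s^{(k)}=\frac12(v^{(k)}+\kappa_k/v^{(k)})$.

**Large $k$.** We use the theorem of Máté, Nevai and Totik [14]. If a weight $\varpi$ on $[a,b]$ satisfies $\int\rho_{\rm arc}\log\varpi>-\infty$, its orthonormal polynomials obey $k^{-1}\varpi\sum_{j<k}p_j^2\to\rho_{\rm arc}$ almost everywhere.

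Thus $\kappa_k\to\kappa:=\rho_{\rm arc}/\rho$ almost everywhere. All these functions have integral $1$ against $\rho$, so Scheffé's lemma gives $\sqrt{\kappa_k}\to\sqrt\kappa$ in $L^2(\rho)$.

Let $f$ be a polynomial that vanishes at $0$ and is nonnegative on $[a,b]$. Since $s^{(k)}\ge\sqrt{\kappa_k}$, for $k\ge\deg f$ we have
$$\int fv^{(k)}\rho=\int fs^{(k)}\rho\ge\int f\sqrt{\kappa_k}\,\rho\longrightarrow\int f\sqrt\kappa\,\rho.$$
Such $f$ approximate $\sqrt\kappa$ in $L^2(\rho)$, and both $v^{(k)}$ and $\sqrt\kappa$ have norm $1$. It follows that $v^{(k)}\to\sqrt\kappa$ in $L^2(\rho)$. Finally,
$$a\int|s^{(k)}-\sqrt{\kappa_k}|\,\rho\le\int\lambda\,(s^{(k)}-\sqrt{\kappa_k})\,\rho=\int\lambda\,(v^{(k)}-\sqrt{\kappa_k})\,\rho\to0.$$
This proves part 2. The last assertion follows from Proposition 2. ∎

### C. Proof of Proposition 4

Constants may now depend on the spectrum. Put $z_i=\sqrt{\lambda_i}\,u_i^\top(x-m)$. Let $P_z$ be the Euclidean projection onto $\{fz:f\in\mathcal V\}\subset\mathbb R^n$. One step is
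$$z'=(I-P_z)z+P_z\zeta,\qquad\zeta\sim\mathcal N(0,I_n).$$
Equivalently, $z_j'=p(\lambda_j)z_j$ for a random polynomial $p$ with $p(0)=1$ and $\deg p\le k$.

Let $U$ be the open set of vectors with at least $k$ nonzero coordinates. On $U$, the projection $P_z$ has rank $k$ and is continuous, and $p-1$ is a nondegenerate Gaussian vector of $\mathcal V$. So the kernel is Feller on $U$ and almost surely preserves the support of $z$.

On the vectors with a given support $S$ of size $k$, the only invariant law is the standard Gaussian $\pi_S$ of $\mathbb R^S$. If $z_i\ne0$ for all $i\in S$, Lagrange interpolation gives
$$p(\lambda_j)=\ell_0^S(\lambda_j)+\sum_{i\in S}\ell_i^S(\lambda_j)\,\frac{z_i'}{z_i}.\tag{15}$$
Under $\pi_S$ the ratios $z_i'/z_i$ are independent standard Cauchy variables. So $p(\lambda_j)$ is Cauchy with location $\ell_0^S(\lambda_j)$ and scale $\sum_i|\ell_i^S(\lambda_j)|$.

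A Cauchy variable $Z$ with location $a$ and scale $b$ has $\mathbb E\log|Z|=\frac12\log(a^2+b^2)$. Writing $\psi_j(z)=\mathbb E[\log|p(\lambda_j)|\mid z]$, we obtain
$$\pi_S(\psi_j)=\tfrac12\log\Phi_S(\lambda_j).\tag{16}$$

**Lemma 1.** *If $I$ has more than $k$ elements and $S$ is dominant in $I$, no invariant probability is carried by the vectors of support $I$.*

*Proof.* Restrict to the coordinates in $I$, and put $\eta=|z_{I\setminus S}|$. A stationary sequence of positive variables cannot tend to zero with positive probability. It is thus enough to show that $\eta_t\to0$ with positive probability from every starting point.

The range of $P_z$ is the graph over $\mathbb R^S$ of the matrix $(z_j\ell_i^S(\lambda_j)/z_i)$. Hence $P_z$ is within $O(\eta/\min_{i\in S}|z_i|)$ of the coordinate projection onto $\mathbb R^S$. Since $z'-\zeta=(I-P_z)(z-\zeta)$,
$$|z_S'-\zeta_S|=O\Big(\frac{\eta\,(|z|+|\zeta|)}{\min_{i\in S}|z_i|}\Big).\tag{17}$$

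Applying the polynomials $1-\lambda/\lambda_j$, $j\in I\setminus S$, in turn leads from the starting point to a point $z^*$ of support $S$. The law of $p$ has full support at each step, so every neighborhood of $z^*$ is reached with positive probability. We may therefore start within distance $\epsilon$ of $z^*$, with $\epsilon$ as small as we wish.

Let $\zeta(t)$ be the noise that produces $z(t)$. For $j\in I\setminus S$ put
$$A_j(t)=\ell_0^S(\lambda_j)+\sum_{i\in S}\ell_i^S(\lambda_j)\,\frac{\zeta_i(t+1)}{\zeta_i(t)}.$$
This is a stationary, 1-dependent sequence of Cauchy variables, and dominance gives $\mathbb E\log|A_j|<0$. By the strong law and Borel–Cantelli, there are $c,M>0$ such that, with probability at least $1/2$, for all $t\ge1$, $i\in S$ and $j\in I\setminus S$,
$$|\zeta(t)|,\ |\zeta_i(t)|^{-1},\ |A_j(t)|^{-1}\le Mt^2,\qquad\prod_{l=1}^{t-1}|A_j(l)|\le Me^{-ct}.$$
On this event, for small $\epsilon$, we claim that for all $t\ge1$
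$$\eta_t\le\epsilon^{1/2}e^{-ct},\qquad|z_S(t)-\zeta_S(t)|\le\epsilon^{1/4}e^{-ct/2}.$$

At $t=1$ both left sides are $O(\epsilon)$, by (15) and (17). Suppose the bounds hold up to time $t$. For $l\le t$ they give $|z(l)|\le2Ml^2$ and $|z_i(l)|\ge1/(2Ml^2)$ for $i\in S$. By (17),
$$|z_S(t+1)-\zeta_S(t+1)|=O(\epsilon^{1/2}t^4e^{-ct}),$$
which gives the second bound at time $t+1$.

For $l\le t$, the multiplier (15) then differs from $A_j(l)$ by $O(\epsilon^{1/4}l^6e^{-cl/2})$. Its modulus is at most $|A_j(l)|\,(1+O(\epsilon^{1/4}l^8e^{-cl/2}))$. The errors are summable, so $\eta_{t+1}\le2M\eta_1e^{-c(t+1)}$, which gives the first bound. All the smallness conditions on $\epsilon$ are independent of $t$, and the claim follows. ∎

Supports are preserved, so H-4 and Lemma 1 show that every invariant law on $U$ is a mixture of the $\pi_S$.

**Occupation measures.** Let $\nu_T=T^{-1}\sum_{t<T}\delta_{z(t)}$, and let $\underline z$ be the $k$-th largest of the $|z_i|$. Projecting $z$ onto $\lambda z$ shows that $|P_zz|\ge(\lambda_n/\lambda_1)|z|$. Hence
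$$|z'|^2\le(1-\lambda_n^2/\lambda_1^2)|z|^2+|\zeta|^2.$$

The diagonal entries of $P_z$ lie in $[0,1]$ and sum to $k$, so at least $k$ of them are at least $1/n$. The corresponding coordinates of $z'$ are Gaussian with variance at least $1/n$. Thus $\mathbb E[(\underline{z}')^{-1/2}\mid z]$ is bounded on $U$. The strong law for martingales now gives, almost surely,
$$\sup_T\ \nu_T\big(|z|^2+\underline z^{-1/4}\big)<\infty.\tag{18}$$
So $(\nu_T)$ is tight in $U$. Its limit points are invariant, by the Feller property and the same strong law applied to a countable dense family in $C_c(U)$.

For $f\in\mathcal V$ we have $c\,\underline z\,|f|\le|fz|\le|z|\,|f|$. The Gaussian variable $p(\lambda_j)$ therefore has mean $O(1+|z|/\underline z)$ and standard deviation between $c/|z|$ and $O(1/\underline z)$. It follows that $\psi_j$ is continuous and
$$|\psi_j(z)|=O\big(1+\log^+|z|+\log^+(1/\underline z)\big).$$
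By (18), $\psi_j$ is uniformly integrable along $(\nu_T)$.

The variance of $\log|Z|$ is bounded over all nondegenerate scalar Gaussians $Z$. The martingale strong law thus gives
$$T^{-1}\log|z_j(T)|=\nu_T(\psi_j)+o(1)\quad\text{almost surely}.\tag{19}$$
By (18), $|z(T)|^2=O(T)$. Every limit point $\nu$ therefore satisfies $\nu(\psi_j)\le0$ for all $j$.

**Selection of $F$.** By the Vandermonde formula, the matrix $(\ell_i^S(\lambda_j))_{j\in S',\,i\in S}$ has determinant $\pm V(S')/V(S)$. A determinant is bounded by the product of the $\ell^1$ norms of its rows, so
$$V(S')/V(S)\le\prod_{j\in S'}\Phi_S(\lambda_j)^{1/2}.$$
Let $S\ne F$. Apply this inequality first to the pair $(F,S)$. Since $F$ is dominant and $\Phi_F(\lambda_j)=1$ for $j\in F$, it gives $V(S)<V(F)$. Applied to the pair $(S,F)$ and combined with (16), it then gives
$$\sum_{j\in F}\pi_S(\psi_j)\ge\log\frac{V(F)}{V(S)}>0.$$
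For $S=F$ this sum is zero. The only mixture of the $\pi_S$ with $\nu(\psi_j)\le0$ for all $j$ is therefore $\pi_F$.

Hence $\nu_T\to\pi_F$ almost surely, and (16) and (19) give the exponents. They are negative outside $F$ and zero on $F$. By (17), $z_F(t)-\zeta_F(t)\to0$ almost surely, which proves the convergence in law.

**Verification of H-4.** Let $\mu_1>\dots>\mu_k$ be the $k$ largest eigenvalues of an index set, and let $\lambda=\varrho\mu_k$ be another of its eigenvalues. If $k=1$, then $\Phi(\lambda)=(1-\varrho)^2+\varrho^2<1$.

If consecutive ratios are at most $1/4$, then $0\le\ell_0(\lambda)\le1-\varrho$ and
$$|\ell_i(\lambda)|\le\frac\lambda{\mu_i}\prod_{j<i}\frac1{1-\mu_i/\mu_j}\prod_{j>i}\frac{\mu_j}{\mu_i-\mu_j}\le\frac{3\lambda}{2\mu_i}.$$
These bounds sum to at most $2\varrho$. Since $\varrho\le1/4$, we get $\Phi(\lambda)\le(1-\varrho)^2+4\varrho^2<1$. ∎

### D. Proof of Proposition 5

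The function $H=\sum_la_l\log(\beta_l+R_l)$ is bounded below. Write $\Delta$ for an increment over one iteration, and put
$$\delta_l=a_l/\Gamma_l-1,\qquad Y=(x'-x)^\top Q(x'-x).$$
Concavity of the logarithm gives $\Delta H\le\Delta J+\sum_l\delta_l\gamma_l\Delta R_l$, where $J$ is taken at the current hyperparameters. Since $\gamma_lR_l(x)\le\Gamma_l$,
$$|\gamma_l\Delta R_l|\le\sqrt{2\Gamma_lY}+Y/2,\qquad X\le2(\Gamma_1+\Gamma_2).$$

Given $x$, the hyperparameters and the directions, $Y$ has mean $X+k$. The Gamma moments are
$$\mathbb E\delta_l^2=\frac{a_l+2}{(a_l-1)(a_l-2)},\qquad\mathbb E[\delta_l^2\Gamma_l]=\frac{a_l}{a_l-1}.$$
Therefore $\mathbb E[\delta_l^2(\Gamma_l+Y)]$ is bounded by a universal constant. By Cauchy–Schwarz and (2),
$$\mathbb E\Delta H\le\tfrac12(k-\mathbb EX)+c\sqrt{\mathbb EX+k}\le c'k-\tfrac14\mathbb EX.$$
Summing over the iterations gives $\limsup_T T^{-1}\sum_{t\le T}\mathbb EX_t\le4c'k$.

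Finally, apply (3) with $t=\sqrt{kN_e}/\operatorname{tr}Q$. This choice satisfies $t\|Q\|_{\rm op}\le1$ and $t^2\operatorname{tr}Q^2\le k$, so
$$\mathbb E[X\mid x,\gamma]\ge\sqrt{kN_e}\,\frac{|g|^2}{\operatorname{tr}Q}-k.$$
The stated bound follows. Under the posterior, $g$ is conditionally $\mathcal N(0,Q)$, which gives the value $1$. ∎
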